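# Linear-Size Hessian Sparsification for Tensor Scaling of Arbitrary Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Newton methods for entropic-regularized optimal transport (OT) build the Hessian from a few entries of the transport plan. In tensor scaling, the multi-marginal counterpart of this problem with matrix potentials, the plan is a sum of rank-one terms. For $d$ marginals of size $n\times n$, general sparsification theorems keep $O(dn^2/\varepsilon^2)$ terms, which is proportional to the number of unknowns. We prove that $O(dn/\varepsilon^2)$ reweighted terms always approximate the Hessian within a factor $1\pm\varepsilon$. The constant is absolute: it depends neither on the data nor on the order $d$. More generally, for a representation of $\prod_a\mathrm{GL}(n_a)$ of degree at most $D_a$ in the $a$-th factor, $O(r/\varepsilon^2)$ terms suffice, where $r=\sum_an_a\min\{D_a,n_a\}$. This is optimal up to a constant when $\varepsilon\le1/6$ and the factors split into two groups that each contribute at least $\varepsilon^{-2}$ to $r$. The sparsifier has the same null space as the exact Hessian at every point, and it yields a globally convergent Newton-type method. The proof uses an exact identity for random two-dimensional subspaces, which passes through tensor products without loss.

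## 1 Introduction

Entropic-regularized OT is a standard computational tool in machine learning, and is usually solved by the Sinkhorn algorithm [10]. For marginals $\mu,\nu$, a cost matrix $M$, and $\eta>0$, its dual problem is

$$\min_{\alpha,\beta}\ \eta\sum_{i,j}e^{(\alpha_i+\beta_j-M_{ij})/\eta}-\alpha^T\mu-\beta^T\nu. \tag{1}$$

The Hessian of (1) has one summand for each entry of the transport plan. Tang et al. [26] speed up the Newton method by discarding small entries. Tang and Qiu [27] do so with a controlled error and guaranteed positive definiteness, and they prove convergence. They also point out that the result may remain dense. This raises a basic question: how many terms of a plan does a Newton step need?

For (1), spectral sparsification answers the question. If the kept entries may be reweighted, their number can be linear in the number of dual variables [6].

Problem (1) is the simplest member of a family of scaling problems. Replacing the vector potentials by matrices gives operator scaling and the quantum Schrödinger system [18, 17]. Allowing $d$ marginals gives tensor scaling [8], which underlies quantum marginal problems and maximum likelihood estimation in tensor normal models [15]. Newton methods are known throughout this family [1, 7]. With $d$ matrix potentials of size $n\times n$, the best published sparsification bound that we know of is the general one, $O(dn^2/\varepsilon^2)$ terms [11].

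In this article, we show that the right count is $dn$, the same as for classical transport with $d$ marginals on $n$ points. In the language of groups, the size of the Hessian sparsifier is governed by the rank of the scaling group instead of its dimension.

The main difficulty is the order $d$. Contracting a tensor with random vectors reduces the $dn^2$ unknowns to $dn$, but the resulting moment estimates lose a constant factor for each marginal. We avoid this exponential loss by drawing a random plane for each marginal and choosing the vector inside it adaptively.

**Contribution** Our results are as follows.

1. Every Hessian in the family has an $\varepsilon$-sparsifier with $O(r/\varepsilon^2)$ terms, where $r$ is defined in (4). The constant does not depend on the order of the tensors (Theorem 1).
2. This bound has the optimal dependence on the dimensions, the degrees, and $\varepsilon$, in the range stated in the abstract (Theorem 2).
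3. The leverage scores of the terms sum to at most $4r$, so independent sampling loses only a logarithmic factor. For tensor scaling of fixed order, suitable probabilities can be computed without forming the Hessian (Theorem 4).
4. The sparsifier never creates a singular direction. It gives a globally convergent Newton-type method whose Hessian models have $O(r)$ terms (Theorems 3 and 5).

## 2 Background and Related Work

**Notation** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $A^*$ for the adjoint, and $\preceq$ for the positive semidefinite (PSD) order. A Gaussian vector or matrix has independent standard complex Gaussian entries, with $\mathbb E|g|^2=1$. Logarithms are natural.

**The main objective** There are $p$ *sites*. Site $a$ has a dimension $n_a\ge1$ and a degree $D_a\ge1$. A *shape* is a tensor product of spaces, called *legs*, in which each leg is a copy of $\mathbb C^{n_a}$ attached to some site $a$. At most $D_a$ legs are attached to site $a$, and each leg is declared *standard* or *dual*.

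A tuple $L=(L_a)\in\prod_a\mathrm{GL}(n_a,\mathbb C)$ acts on a shape by the tensor product $\pi(L)$ that applies $L_a$ to the standard legs of site $a$ and $L_a^{-T}$ to its dual legs. Let $\mathcal X=\bigoplus_a\mathbb C^{n_a\times n_a}$. A tuple $X\in\mathcal X$ acts by

$$Z(X)=\sum_{\text{legs }j}X^{[j]}.$$

Here $X^{[j]}$ acts only on leg $j$, by $X_a$ for a standard leg of site $a$ and by $-X_a^T$ for a dual one. Directly from the definitions,

$$\pi(e^X)=e^{Z(X)},\qquad Z(X)^*=Z(X^*),\qquad \pi(L)^{-1}Z(X)\pi(L)=Z(L^{-1}XL).$$

A *term* is a vector in a finite orthogonal direct sum of shapes, on which $\pi$ and $Z$ act blockwise. Every rational representation of the group embeds in such a sum for suitable degrees. The input consists of real numbers $c_a$ and terms $v_1,\dots,v_k$, which may lie in different spaces. The *order* $d\ge1$ is the largest number of legs in a shape that occurs. The problem is to minimize

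$$f(L)=\sum_{i=1}^k\|\pi(L)v_i\|^2-\sum_{a=1}^pc_a\log|\det L_a|^2. \tag{2}$$

To recover (1), use a one-dimensional site for each row and each column, and a scalar term $e^{-M_{ij}/(2\eta)}$ with two legs for each pair. With $c=(\mu,\nu)$ and $|L_a|^2$ equal to $e^{\alpha_i/\eta}$ or $e^{\beta_j/\eta}$, the objective of (1) is $\eta f$. *Tensor scaling* is the case where $p=d$, $c_a=1/n_a$, and every term has one standard leg at each site.

Fix $L$ and put $u_i=\pi(L)v_i$. For a Hermitian tuple $X$, the first two derivatives of $t\mapsto f(e^{tX/2}L)$ at zero are

$$g(X)=\sum_iu_i^*Z(X)u_i-\sum_ac_a\operatorname{tr}X_a,\qquad H(X)=\sum_iH_i(X),\quad H_i(X)=\|Z(X)u_i\|^2. \tag{3}$$

We use the last formula for all $X\in\mathcal X$, and identify each form $H_i$ with its PSD matrix. The two size parameters are

$$m=\dim\mathcal X=\sum_an_a^2,\qquad r=\sum_ar_a,\quad r_a=n_a\min\{D_a,n_a\}. \tag{4}$$

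For weights $w\in\mathbb R^k_{\ge0}$, write $H_w=\sum_iw_iH_i$. We call $w$ an *$\varepsilon$-sparsifier* at $L$ if

$$(1-\varepsilon)H(X)\le H_w(X)\le(1+\varepsilon)H(X)\qquad\text{for all }X\in\mathcal X. \tag{5}$$

Its *size* is the number of nonzero weights. Finally, let $\|X\|_\infty=\max_a\|X_a\|$ and

$$\operatorname{dist}(L,L')=2\max_a\max\{\log\|L'_aL_a^{-1}\|,\ \log\|L_a(L'_a)^{-1}\|\}.$$

This distance satisfies the triangle inequality because the operator norm is submultiplicative.

**Newton-type methods** Besides [26, 27], sparsified Hessians for OT are developed in [29, 21]. Box-constrained Newton methods were analyzed for matrix scaling in [9, 2], and extended to operator scaling in [1] and to general group actions in [7]. Our outer iteration and its analysis follow those works. The new part is the size of the Hessian model.

**Spectral sparsification** A sum of PSD matrices of dimension $m$ can be reduced to $O(m/\varepsilon^2)$ terms [6, 11], and sampling by leverage scores loses a logarithm [25]. Reis and Rothvoss obtain linear size by partial coloring [22], and more recently by a volume argument that also treats $\ell_1$ norms [23]. Basu, Kothari, Liu and Meka [5] show that special families can beat the ambient dimension. They characterize the size, up to logarithmic factors, by a connectivity threshold that must then be bounded for each family. Related results for quantum Hamiltonians appear in [3, 4]. We have not found the forms (3) treated in this literature.

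**Sources of the proof** Finding a partial coloring by maximizing a random linear objective is due to Eldan and Singh [13]. The union bound over active constraints appears there and in [24]. Hopkins, Raghavendra and Shetty [19] use a semidefinite version and read its dual solution as an encoding of the random signs. We follow that viewpoint, and measure the encoding by an averaged log-determinant. Obtaining a biased sample from two shared random vectors is in the spirit of the choice method of Degorre, Laplante and Roland [12].

## 3 The Proposed Algorithm

### 3.1 Sparsifying the Hessian matrix

Algorithm 1 repeatedly removes a constant fraction of the terms. We set $C_0=4\cdot10^9$ and make no attempt to optimize it. The matrices $H_i$ depend only on the marginals of the terms on at most two legs, so the full tensors are not needed.

**Algorithm 1** Sparsifying the Hessian matrix.

**Input:** Forms $H_1,\dots,H_k$ from (3), accuracy $\varepsilon\in(0,1)$.

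1. Set $w=(1,\dots,1)$.
2. Let $S=\{i:w_i>0\}$. If $|S|\le C_0r/\varepsilon^2$, return $w$. Otherwise set $\delta=70\sqrt{r/|S|}$.
3. Draw $z$ uniformly from $\{\pm1\}^S$ and find a solution $s$ of
$$\max\Big\{z^Ts:\ s\in[-1,1]^S,\ -\delta H_w\preceq\sum_{i\in S}s_iw_iH_i\preceq\delta H_w\Big\}.$$
Repeat this step until more than $|S|/100$ coordinates of $s$ equal $\pm1$.
4. Replace $s$ by $-s$ if more of its coordinates equal $1$ than $-1$.
5. Set $w_i\leftarrow(1+s_i)w_i$ for $i\in S$, and go to step 2.

**Theorem 1** (Size of the sparsifier). *For every instance of (2), every $L$, and every $\varepsilon\in(0,1)$, there is an $\varepsilon$-sparsifier of size at most $C_0r/\varepsilon^2$. If its semidefinite programs are solved exactly, Algorithm 1 returns one after an expected $O(\log k)$ such programs.*

When all $D_a=1$, we have $r=\sum_an_a$, however many sites each term couples. The next theorem shows that $r$ is the correct parameter.

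**Theorem 2** (Optimality). *Fix dimensions and degrees for $p\ge2$ sites. Split the sites into two nonempty groups, and let $r'$ be the smaller of the two sums of the $r_a$. There is an instance for which, at $L=I$ and for every $0<\varepsilon\le1/6$, each $\varepsilon$-sparsifier has size at least*

$$2^{-15}\,r\min\{r',\varepsilon^{-2}\}.$$

*This holds even if (5) is required only for Hermitian $X$. If all $n_a\ge2$, the terms can be taken to have exactly $D_a$ standard legs at every site $a$.*

A single site with $n,D\ge2$ also obeys a lower bound of order $r\min\{r,\varepsilon^{-2}\}$. To see this, restrict $X$ to two diagonal blocks of dimension $\lfloor n/2\rfloor$ and give each degree $\lfloor D/2\rfloor$.

The method of [27] is safe in the sense that sparsification does not make the Hessian singular. Since (5) includes non-Hermitian directions, a single set of weights has this property on the whole group.

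**Theorem 3** (Safety and reuse). *Let $w$ be an $\varepsilon$-sparsifier at $L$, with $\varepsilon<1$. Let $H'$ and $H'_w$ be the forms at any other point $L'$, and put $t=\operatorname{dist}(L,L')$. Then*

$$(1-\varepsilon)e^{-2dt}H'\preceq H'_w\preceq(1+\varepsilon)e^{2dt}H'.$$

*In particular, $H'_w$ and $H'$ have the same null space.*

### 3.2 Sparsifying by sampling

The semidefinite programs can be avoided at the price of a logarithm. Define the *leverage score* $\tau_i$ as the least $\tau\ge0$ with $H_i\preceq\tau H$.

**Theorem 4** (Leverage scores). *Let $\varepsilon,\beta\in(0,1)$.*

*(a) For every instance and every $L$, $\sum_i\tau_i\le4r$.*

*(b) Suppose $\hat\tau_i\ge\tau_i$. Keep each term independently with probability $q_i=\min\{1,3\varepsilon^{-2}\hat\tau_i\log(2m/\beta)\}$, and give it weight $1/q_i$. The result is an $\varepsilon$-sparsifier with probability at least $1-\beta$.*

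*(c) For tensor scaling, one can compute numbers $\hat\tau_i$ with $\sum_i\hat\tau_i\le256\cdot4^dr$ such that, with probability at least $1-\beta$, all $\hat\tau_i\ge\tau_i$. This takes $O(2^d(d\cdot\mathrm{nnz}+kr^2+r^3)\log(2k/\beta))$ arithmetic operations, where $\mathrm{nnz}$ is the total number of nonzero entries of the $v_i$.*

Since $m\le r^2$, parts (a) and (b) give expected size $O(r\varepsilon^{-2}\log(2r/\beta))$ for every order. Part (c) is intended for fixed $d$.

### 3.3 The sparse Newton algorithm

**Algorithm 2** Sparse Newton method for (2).

**Input:** Any initial point $L^{(0)}$. For $t=0,1,2,\dots$:

1. Compute $g$ at $L^{(t)}$, and a $\frac14$-sparsifier $w$ by Algorithm 1.
2. Let $X$ minimize $g(X)+H_w(X)$ over Hermitian tuples with $\|X\|_\infty\le1/d$.
3. Set $L^{(t+1)}=e^{X/2}L^{(t)}$.

Each Hessian model has $O(r)$ terms, and no line search is needed.

## 4 Theoretical Guarantees on Convergence

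**Theorem 5** (Global convergence). *In Algorithm 2, $f(L^{(t)})$ is nonincreasing and tends to $\inf f$. For every point $\bar L$ and every $t$,*

$$f(L^{(t+1)})-f(\bar L)\le\left(1-\frac1{4\max\{1,\,d\operatorname{dist}(L^{(t)},\bar L)\}}\right)\big(f(L^{(t)})-f(\bar L)\big). \tag{6}$$

Suppose that minimizers exist and that every iterate is within distance $R$ of one. Then $\lceil4\max\{1,dR\}\log(1/\gamma)\rceil$ iterations reduce the optimality gap by a factor $\gamma\in(0,1)$. A step taken within distance $1/d$ of a minimizer multiplies the gap by at most $3/4$, whatever the condition number of the Hessian.

## 5 Examples

Table 1 compares the general bound of [11] with Theorem 1.

**Table 1:** Sparsifier sizes, up to a factor $O(\varepsilon^{-2})$.

| Problem | General bound $m$ | Theorem 1 |
|---|---|---|
| Entropic OT, $d$ marginals on $n$ points | $dn$ | $dn$ |
| Tensor scaling on $(\mathbb C^n)^{\otimes d}$ | $dn^2$ | $dn$ |
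| Scaling of degree-$D$ forms in $n$ variables, $D\le n$ | $n^2$ | $Dn$ |
| Tensors coupling arbitrary subsets of sites, $D_a=1$ | $\sum_an_a^2$ | $\sum_an_a$ |

For tensor scaling, the matrix $T=\sum_iu_iu_i^*$ plays the role of the transport plan, and $H(X)=\operatorname{tr}(TZ(X)^*Z(X))$. Theorem 1 therefore has the following consequence.

**Corollary 6** (Low-rank plans). *Let $T=\sum_iu_iu_i^*$ be a PSD matrix on $\bigotimes_{a=1}^d\mathbb C^{n_a}$, and let $\varepsilon\in(0,1)$. There is a reweighting $\tilde T=\sum_iw_iu_iu_i^*$ with at most $C_0\varepsilon^{-2}\sum_an_a$ nonzero terms such that $\operatorname{tr}(\tilde TZ^*Z)$ is within a factor $1\pm\varepsilon$ of $\operatorname{tr}(TZ^*Z)$ for every sum $Z$ of one-site operators.*

This also applies to multi-marginal quantum OT regularized by the von Neumann entropy [14], whose plan is $T=\exp((Z(X)-M)/\eta)$. In an eigenbasis of $T$, with eigenvalues $\lambda_i$, the dual Hessian in a Hermitian direction $Y$ is

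$$\eta^{-1}\sum_{i,j}\Lambda(\lambda_i,\lambda_j)\,|Z(Y)_{ij}|^2,$$

where $\Lambda$ is the logarithmic mean. The ratio of $\Lambda$ to the arithmetic mean is $\tanh(x)/x\in[1/(1+x),1]$, where $x=\frac12|\log(\lambda_i/\lambda_j)|$. Hence a plan of rank $O(\sum_an_a)$ gives a preconditioner $Y\mapsto\eta^{-1}\operatorname{tr}(\tilde TZ(Y)^2)$ with relative condition number $O(1+\log(\lambda_{\max}/\lambda_{\min}))$.

## 6 Conclusion

We have determined, up to a constant and in the range of Theorem 2, how many terms a spectral approximation of the Hessian of (2) requires in the worst case. For tensor scaling the answer is linear in the sum of the local dimensions, with a constant independent of the order.

**Limitations** Algorithm 1 costs more than one dense Newton solve, and its constant is impractical. The inexpensive probabilities of Theorem 4(c) lose a factor exponential in $d$. Theorem 5 does not give quadratic convergence, and the distance to an approximate solution can be exponentially large in tensor scaling [16]. We do not analyze rounding errors or report numerical experiments.

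## A Proof of Theorems

### A.1 Proof of Theorem 1

We first construct a random subspace of $\mathcal X$, of dimension at most $4r$, that controls every form of type (3). The log-determinant on this subspace then bounds the dual of the program in Algorithm 1.

**Lemma 7.** *Let $\Sigma$ and $\Delta$ be Hermitian matrices on $\mathbb C^{h_1}\otimes\dots\otimes\mathbb C^{h_q}$ with $-\Sigma\preceq\Delta\preceq\Sigma$. Put $R(x)=x^*\Delta x/x^*\Sigma x$, with the convention $0/0=0$. Let $G_j\in\mathbb C^{h_j\times2}$ be independent Gaussian matrices. Then*

$$\mathbb E\sup_{x_j\in\operatorname{range}G_j}|R(x_1\otimes\dots\otimes x_q)|\ \ge\ \frac{|\operatorname{tr}\Delta|}{\operatorname{tr}\Sigma}.$$

*Proof.* We may assume $\Sigma\ne0$. Note that $|R|\le1$ and that $R(x)\,x^*\Sigma x=x^*\Delta x$ for all $x$.

First let $q=1$ and $G=G_1$. By unitary invariance, assume $\Sigma=\operatorname{diag}(\sigma_l)$. Let $\gamma_l$ be the $l$-th row of $G$, and define

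$$y_l=G\gamma_l^*/\|\gamma_l\|\in\operatorname{range}G.$$

The $l$-th coordinate of $y_l$ is $\|\gamma_l\|$, whose square has density $te^{-t}$ on $t>0$. Given $\gamma_l$, the other coordinates are independent standard Gaussians.

The squared modulus of a standard Gaussian has density $e^{-t}$. Therefore, after multiplication by an independent uniform phase, $y_l$ has density $|g_l|^2$ with respect to the law of a Gaussian vector $g$. Since $R$ is unchanged by a phase,

$$\sum_l\frac{\sigma_l}{\operatorname{tr}\Sigma}\,\mathbb ER(y_l)=\frac{\mathbb E[R(g)\,g^*\Sigma g]}{\operatorname{tr}\Sigma}=\frac{\mathbb E[g^*\Delta g]}{\operatorname{tr}\Sigma}=\frac{\operatorname{tr}\Delta}{\operatorname{tr}\Sigma}.$$

The left side is an average of values of $R$ on the range of $G$, which proves the case $q=1$.

For $q>1$ we use induction. Let $\Sigma_1,\Delta_1$ be the partial traces over all legs but the first. For $x\in\mathbb C^{h_1}$, set

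$$\Sigma_x=(x^*\otimes I)\Sigma(x\otimes I),\qquad\Delta_x=(x^*\otimes I)\Delta(x\otimes I).$$

Then $-\Sigma_x\preceq\Delta_x\preceq\Sigma_x$, and the traces of $\Sigma_x$ and $\Delta_x$ are $x^*\Sigma_1x$ and $x^*\Delta_1x$. Condition on $G_1$. For each $x\in\operatorname{range}G_1$, the induction hypothesis applied to $\Sigma_x,\Delta_x$ gives

$$\mathbb E\Big[\sup_{x_j\in\operatorname{range}G_j}|R(x_1\otimes\dots\otimes x_q)|\ \Big|\ G_1\Big]\ge\frac{|x^*\Delta_1x|}{x^*\Sigma_1x}.$$

Take the supremum over $x$, then the expectation over $G_1$, and apply the case $q=1$ to $\Sigma_1,\Delta_1$. □

For each site $a$ and each $l=1,\dots,D_a$, draw independent Gaussian matrices $G^+_{a,l},G^-_{a,l}\in\mathbb C^{n_a\times2}$. Identify $\mathcal X$ with $\mathbb C^m$. Let $F$ be the space of all $y\in\mathcal X$ for which the functional $X\mapsto y^*X$ is a linear combination of entries of the matrices

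$$(G^+_{a,l})^*X_a\qquad\text{and}\qquad(G^-_{a,l})^*X_a^T.$$

Site $a$ contributes at most $\min\{4D_an_a,n_a^2\}$ dimensions, so $\dim F\le4r$. For $m\times m$ Hermitian matrices $B$ and $C\succ0$, define

$$\theta(B,C)=\mathbb E\sup_{0\ne y\in F}\frac{|y^*By|}{y^*Cy}.$$

**Lemma 8.** *If $C\succ0$ and $-C\preceq B\preceq C$, then every form $H_i$ of type (3) satisfies*

$$|\operatorname{tr}(H_iB)|\le\theta(B,C)\operatorname{tr}(H_iC).$$

*Proof.* The inequality is preserved under sums of forms, so we may assume that $u_i$ lies in a single shape. A shape without legs gives the zero form, so assume there is a leg. Let $A$ be the linear map $X\mapsto Z(X)u_i$. Then $H_i=A^*A$.

Assign a different Gaussian matrix to each leg. Use the $G^+_{a,l}$ for the standard legs of site $a$, and the $G^-_{a,l}$ for its dual legs. Let $x=\bigotimes_jx_j$, with each $x_j$ in the range of the matrix assigned to leg $j$.

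Let $b_j$ be the contraction of $u_i$ with $x_{j'}^*$ on all legs $j'\ne j$. Then $x^*AX$ is a sum over the legs of the numbers $x_j^*X_ab_j$ or $-x_j^*X_a^Tb_j$. Each is a combination of the functionals that define $F$. Hence $y=A^*x$ belongs to $F$.

Now apply Lemma 7 to $\Sigma=ACA^*$ and $\Delta=ABA^*$. Here $R(x)=y^*By/y^*Cy$, while $\operatorname{tr}\Sigma=\operatorname{tr}(H_iC)$ and $\operatorname{tr}\Delta=\operatorname{tr}(H_iB)$. □

Let the columns of $U$ be an orthonormal basis of $F$, and define

$$\Psi(C)=\mathbb E\log\det(U^*CU),\qquad C\succ0.$$

**Lemma 9.** *The function $\Psi$ is finite and monotone in the PSD order, and $\Psi(2C)\le\Psi(C)+4r\log2$. If $C\pm B\succ0$, then*

$$\Psi(C)-\tfrac12\big[\Psi(C+B)+\Psi(C-B)\big]\ge\tfrac12\theta(B,C)^2.$$

*Proof.* The eigenvalues of $U^*CU$ lie between the extreme eigenvalues of $C$, so $\Psi$ is finite. Monotonicity is inherited from the determinant, and the bound on $\Psi(2C)$ follows from $\dim F\le4r$.

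Let $\lambda_j\in(-1,1)$ be the eigenvalues of $(U^*CU)^{-1/2}U^*BU(U^*CU)^{-1/2}$. Then $\theta(B,C)=\mathbb E\max_j|\lambda_j|$, and the left side of the inequality equals

$$-\tfrac12\mathbb E\sum_j\log(1-\lambda_j^2)\ \ge\ \tfrac12\mathbb E\max_j\lambda_j^2\ \ge\ \tfrac12\theta(B,C)^2.\qquad\square$$

**Lemma 10.** *Let $H_1,\dots,H_k$ be forms of type (3), let $H\succeq\sum_iH_i$, and let $\delta>0$. Define*

$$K_\delta=\Big\{s\in\mathbb R^k:-\delta H\preceq\sum_is_iH_i\preceq\delta H\Big\},\qquad V(z)=\max\{z^Ts:s\in K_\delta\cap[-1,1]^k\}.$$

*For $z$ uniform on $\{\pm1\}^k$, we have $\mathbb EV(z)\ge k-48r/\delta^2$.*

*Proof.* Introduce PSD multipliers $P,Q$ for the two matrix inequalities. The cube is compact and convex, so the minimax theorem gives

$$V(z)=\inf_{P,Q\succeq0}\ \sum_i\big|z_i-\operatorname{tr}(H_i(P-Q))\big|+\delta\operatorname{tr}(H(P+Q)).$$

Fix $\xi>0$. By continuity, for each $z$ we can choose positive definite $P=P(z)$ and $Q=Q(z)$ whose value is within $\xi$ of the infimum. Since $H\succeq\sum_iH_i$,

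$$V(z)+\xi\ge\sum_i\Big[\big|z_i-\operatorname{tr}(H_i(P-Q))\big|+\delta\operatorname{tr}(H_i(P+Q))\Big]. \tag{7}$$

Reveal the signs one at a time, and write $\mathbb E_i$ for expectation given $z_1,\dots,z_i$. Define

$$C_i=\mathbb E_iP+\mathbb EP,\qquad B_i=\mathbb E_{i-1}[z_iP],\qquad\theta_i=\theta(B_i,C_{i-1}).$$

Then $C_i=C_{i-1}+z_iB_i$, and this matrix is positive definite for both values of $z_i$. Also $C_0=2\,\mathbb EP$ and $C_k\succeq\mathbb EP$. Applying Lemma 9 at each step and summing gives

$$\tfrac12\sum_i\mathbb E\theta_i^2\le\Psi(C_0)-\mathbb E\Psi(C_k)\le\Psi(2\,\mathbb EP)-\Psi(\mathbb EP)\le4r\log2. \tag{8}$$

Define $C'_i,B'_i,\theta'_i$ from $Q$ in the same way. They also satisfy (8). Now set

$$Y_i=\mathbb E_{i-1}\big|z_i-\operatorname{tr}(H_i(P-Q))\big|+\frac\delta2\operatorname{tr}\big(H_i(C_{i-1}+C'_{i-1})\big)\ \ge0.$$

Since $\mathbb EC_{i-1}=2\,\mathbb EP$ and $\mathbb EC'_{i-1}=2\,\mathbb EQ$, inequality (7) gives $\sum_i\mathbb EY_i\le\mathbb EV(z)+\xi$.

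For real $x$ we have $|z_i-x|\ge1-z_ix$. By Lemma 8, the first summand of $Y_i$ is therefore at least

$$1-\operatorname{tr}(H_i(B_i-B'_i))\ge1-\theta_i\operatorname{tr}(H_iC_{i-1})-\theta'_i\operatorname{tr}(H_iC'_{i-1}).$$

Thus $Y_i\ge1$ whenever $\max\{\theta_i,\theta'_i\}\le\delta/2$. As $Y_i\ge0$ otherwise, in all cases

$$Y_i\ge1-4\delta^{-2}\big(\theta_i^2+(\theta'_i)^2\big).$$

By (8), $\mathbb EV(z)+\xi\ge k-64(\log2)r/\delta^2\ge k-48r/\delta^2$. Let $\xi\to0$. □

**Lemma 11.** *In the setting of Lemma 10, take $\delta=70\sqrt{r/k}$. With probability at least $1-e^{-k/25}$, every maximizer defining $V(z)$ has more than $k/100$ coordinates equal to $\pm1$.*

*Proof.* For a set $J$ of at most $k/100$ indices, let

$$V_J(z)=\max\{z^Ts:\ s\in K_\delta\cap[-2,2]^k,\ s_i=0\text{ for }i\in J\}.$$

Lemma 10, applied to the indices outside $J$ with parameter $\delta/2$, gives

$$\mathbb EV_J\ge2(0.99k-192r/\delta^2)\ge1.9k.$$

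Changing one sign changes $V_J$ by at most $4$. The bounded differences inequality [20] then gives $\Pr(V_J\le\mathbb EV_J-t)\le e^{-2t^2/(16k)}$ for $t>0$. Taking $t=0.9k$ yields $\Pr(V_J\le k)\le e^{-0.1k}$.

There are at most $(100e)^{k/100}\le e^{0.06k}$ sets $J$. So, with probability at least $1-e^{-k/25}$, we have $V_J(z)>k$ for all of them.

On this event, suppose that a maximizer $s$ has $J=\{i:|s_i|=1\}$ of size at most $k/100$. Let $s'$ attain $V_J(z)$. For small $t>0$, the point $(1-t)s+ts'$ lies in $K_\delta\cap[-1,1]^k$, because $s'$ vanishes on $J$ and $|s_i|<1$ elsewhere. Its objective value exceeds that of $s$, since $z^Ts'>k\ge z^Ts$. This is a contradiction. □

We can now prove Theorem 1. The form $w_iH_i$ is of type (3), with term $\sqrt{w_i}\,u_i$, so Lemma 11 applies in every round of Algorithm 1. Each attempt in step 3 succeeds with probability at least $1/2$.

A completed round keeps the weights nonnegative and removes at least a $1/200$ fraction of the support. Hence there are $O(\log k)$ rounds.

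Round $j$, with parameter $\delta_j$, changes $H_w$ by a factor between $1-\delta_j$ and $1+\delta_j$. The support before the last round exceeds $C_0r/\varepsilon^2$, and the supports decrease geometrically. Therefore

$$\sum_j\delta_j\le\frac{70\varepsilon/\sqrt{C_0}}{1-\sqrt{199/200}}\le\frac{28000\,\varepsilon}{\sqrt{C_0}}\le\frac\varepsilon2.$$

It follows that $\prod_j(1-\delta_j)\ge1-\varepsilon/2$ and $\prod_j(1+\delta_j)\le e^{\varepsilon/2}\le1+\varepsilon$, which proves (5). □

### A.2 Proof of Theorem 2

At each site we choose at least $r_a/16$ unit vectors $\psi_\alpha$. We also choose a Hermitian matrix $X_a$, depending linearly on free real parameters $x_\alpha$, such that

$$D_a\,\psi_\alpha^*X_a\psi_\alpha=x_\alpha,\qquad D_a\sum_\alpha\|X_a\psi_\alpha\|^2\le2\sum_\alpha x_\alpha^2. \tag{9}$$

If $n_a\le2$, take the single vector $e_1$ and $X_a=(x_\alpha/D_a)e_1e_1^*$.

If $n_a\ge3$, put $h=\lfloor(n_a-1)/2\rfloor\ge n_a/4$. Take a simple bipartite graph on the first $2h$ coordinates, with $h$ vertices on each side, that is regular of degree $\min\{D_a,h\}$. It has at least $r_a/16$ edges. For each edge $\alpha=\{j,l\}$, set

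$$\psi_\alpha=(e_j+e_l)/\sqrt2,\qquad(X_a)_{jl}=(X_a)_{lj}=x_\alpha/D_a.$$

All other entries of $X_a$ are zero. The equality in (9) is immediate. The inequality follows from $\sum_\alpha\psi_\alpha\psi_\alpha^*\preceq D_aI$ and $\|X_a\|_F^2=2\sum_\alpha x_\alpha^2/D_a^2$.

Collect the parameters of the two groups of sites into $x\in\mathbb R^{N_1}$ and $y\in\mathbb R^{N_2}$, where $N_1\ge N_2$. Then $N_1\ge r/32$ and $N_2\ge r'/16$. For each $\alpha$ at a site $a$ of the first group and each $\beta$ at a site $b$ of the second, create the term

$$v_{\alpha\beta}=\psi_\alpha^{\otimes D_a}\otimes\psi_\beta^{\otimes D_b}.$$

If all dimensions are at least two, we may fill the legs of every other site with its last basis vector. The test matrices annihilate that vector, so the computation below is unchanged.

In a product vector, the second moment of $Z(X)$ is its squared mean plus the sum of the variances on the legs. Thus

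$$H_{\alpha\beta}(x,y)=(x_\alpha+y_\beta)^2+E_\alpha(x)+E_\beta(y),$$

where $E_\alpha$ and $E_\beta$ are nonnegative quadratic forms. By (9), $\sum_\alpha E_\alpha(x)\le2\|x\|^2$ and $\sum_\beta E_\beta(y)\le2\|y\|^2$.

Let $W\in\mathbb R^{N_1\times N_2}$ hold the weights of an $\varepsilon$-sparsifier. Apply (5) at $(x,y)$ and at $(x,-y)$, and subtract. The variance terms cancel, leaving

$$4|x^T(W-\mathbf 1\mathbf 1^T)y|\le\varepsilon\big[H(x,y)+H(x,-y)\big]\le6\varepsilon\big(N_2\|x\|^2+N_1\|y\|^2\big).$$

Taking $\|x\|^2=N_1$ and $\|y\|^2=N_2$ gives $\|W-\mathbf 1\mathbf 1^T\|\le3\varepsilon\sqrt{N_1N_2}$. Since $\varepsilon\le1/6$ and the rank is at most $N_2$,

$$\sum_{\alpha,\beta}W_{\alpha\beta}\ge\tfrac12N_1N_2,\qquad\|W\|_F\le\sqrt{N_1N_2}\,\big(1+3\varepsilon\sqrt{N_2}\big).$$

By the Cauchy–Schwarz inequality, the number of nonzero entries of $W$ is at least

$$\frac{N_1N_2}{4(1+3\varepsilon\sqrt{N_2})^2}\ge\frac{N_1}{64}\min\{N_2,\varepsilon^{-2}\}\ge2^{-15}r\min\{r',\varepsilon^{-2}\}.\qquad\square$$

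### A.3 Proof of Theorem 3

Put $S=L'L^{-1}$. The squared singular values of $\pi(S)$ lie in $[e^{-dt},e^{dt}]$, and

$$H'_i(X)=\|Z(X)\pi(S)u_i\|^2=\|\pi(S)Z(S^{-1}XS)u_i\|^2.$$

So $H'_i(X)$ is within a factor $e^{\pm dt}$ of $H_i(S^{-1}XS)$. Sum these comparisons with and without the weights, and apply (5) to $S^{-1}XS\in\mathcal X$. □

### A.4 Proof of Theorem 4

Terms with $H_i=0$ have $\tau_i=0$ and can be ignored.

**(a)** Choose $x_i\in\mathcal X$ attaining $\tau_i$, scaled so that $H(x_i)=\tau_i$ and $H_i(x_i)=\tau_i^2$. For $\xi>0$, put $C=\xi I+\sum_jx_jx_j^*$. Then

$$\sum_i\theta(x_ix_i^*,C)=\mathbb E\sum_ix_i^*U(U^*CU)^{-1}U^*x_i\le4r.$$

Lemma 8 gives $\sum_i\tau_i^2/\operatorname{tr}(H_iC)\le4r$. Also $\sum_i\operatorname{tr}(H_iC)=\sum_i\tau_i+\xi\operatorname{tr}H$. By the Cauchy–Schwarz inequality,

$$\Big(\sum_i\tau_i\Big)^2\le4r\Big(\sum_i\tau_i+\xi\operatorname{tr}H\Big).$$

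Let $\xi\to0$.

**(b)** This is the argument of [25]. We use the matrix Chernoff bound [28] in the following form. If independent PSD matrices $Y_j$ of dimension at most $m$ satisfy $\|Y_j\|\le b$ and $\sum_j\mathbb EY_j=I$, then

$$\Pr\Big(\Big\|\sum_jY_j-I\Big\|>\varepsilon\Big)\le2me^{-\varepsilon^2/(3b)}.$$

Apply it on the range of $H$ to the matrices $w_iH^{-1/2}H_iH^{-1/2}$, with $b=\varepsilon^2/(3\log(2m/\beta))$. Those with $q_i<1$ have norm at most $b$. Those with $q_i=1$ are deterministic and can be split into pieces of norm at most $b$.

**(c)** Here $r=\sum_an_a$. Draw Gaussian vectors $g_a\in\mathbb C^{n_a}$. Let $b_i\in\mathbb C^r$ have as its $a$-th block the contraction of $u_i$ with $g_{a'}^*$ on all legs $a'\ne a$. Define

$$\ell_i=b_i^*\Big(\sum_jb_jb_j^*\Big)^+b_i,$$

where $+$ denotes the pseudoinverse. Then $\sum_i\ell_i\le r$.

Fix $i$ and an $X$ attaining $\tau_i$, and set $\omega_j=|(\bigotimes_ag_a)^*Z(X)u_j|^2$. Each $\omega_j$ is the squared modulus of the same linear functional evaluated at $b_j$. Hence $\omega_i\le\ell_i\sum_j\omega_j$.

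We have $\mathbb E\omega_j=H_j(X)$. Also $\mathbb E\omega_i^2\le2^dH_i(X)^2$, because $\mathbb E(g_ag_a^*)^{\otimes2}$ is the identity plus the swap operator and so has norm $2$. The Paley–Zygmund and Markov inequalities give

$$\Pr\big(\omega_i\ge\tfrac12H_i(X)\big)\ge2^{-d-2},\qquad\Pr\Big(\sum_j\omega_j>2^{d+3}H(X)\Big)\le2^{-d-3}.$$

Thus $\ell_i\ge2^{-d-4}\tau_i$ with probability at least $2^{-d-3}$.

Let $\bar\ell_i$ be the average of $\ell_i$ over $\lceil2^{d+6}\log(k/\beta)\rceil$ independent draws. By the Chernoff bound, the last inequality holds in at least a $2^{-d-4}$ fraction of the draws, except with probability $\beta/k$. A union bound shows that $\hat\tau_i=256\cdot4^d\,\bar\ell_i$ has the stated properties.

Finally, the $\ell_i$ are unchanged when one invertible map is applied to all the $b_j$. We may therefore contract the original $v_i$ with the vectors $L_a^*g_a$, without forming $u_i$. One draw then costs $O(d\cdot\mathrm{nnz}+kr^2+r^3)$ operations. □

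### A.5 Proof of Theorem 5

Fix $L=L^{(t)}$. For Hermitian $X$, put

$$\phi(X)=f(e^{X/2}L)-f(L)=g(X)+\sum_iu_i^*\big(e^{Z(X)}-I-Z(X)\big)u_i.$$

If $\|X\|_\infty\le1/d$, then $\|Z(X)\|\le1$. For $|x|\le1$ we have $\frac13x^2\le e^x-1-x\le\frac34x^2$. Together with $\frac34H\preceq H_w\preceq\frac54H$, this gives

$$g(X)+\tfrac14H_w(X)\le\phi(X)\le g(X)+H_w(X).$$

Let $X$ be the step of Algorithm 2, and let $X'$ be any Hermitian tuple with $\|X'\|_\infty\le1/d$. Since $X'/4$ is feasible in step 2,

$$\phi(X)\le g(X'/4)+H_w(X'/4)=\tfrac14\big[g(X')+\tfrac14H_w(X')\big]\le\tfrac14\phi(X'). \tag{10}$$

The choice $X'=0$ shows that $f$ does not increase.

By the polar decomposition, $\bar LL^{-1}$ is a unitary tuple times $e^{Y/2}$, where $Y$ is Hermitian and $\|Y\|_\infty=\operatorname{dist}(L,\bar L)$. Left multiplication by unitary tuples preserves $f$, so $\phi(Y)=f(\bar L)-f(L)$.

The function $s\mapsto\phi(sY)$ is a nonnegative combination of exponentials plus an affine function, and hence convex. For $s=1/\max\{1,d\|Y\|_\infty\}$ we obtain $\phi(sY)\le s\phi(Y)$. Taking $X'=sY$ in (10) proves (6).

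Each step has length at most $1/d$, so

$$d\operatorname{dist}(L^{(t)},\bar L)\le d\operatorname{dist}(L^{(0)},\bar L)+t.$$

Since the harmonic series diverges, the product of the contraction factors in (6) tends to zero. Therefore $\lim_tf(L^{(t)})\le f(\bar L)$ for every $\bar L$, and $f(L^{(t)})\to\inf f$. □
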